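# The Entropic Signature of Speciation with Arbitrarily Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model decides the class of a sample while the class-conditional entropy falls. Handke et al. located this fall for a fixed number of Gaussian classes and proposed that pairwise competition governs it in general. We prove a form of this principle that is uniform in the number of classes. Consider a finite mixture in $\mathbb R^d$, with any weights, whose classes satisfy a Poincaré inequality with constant $\sigma_0^2$. Once the noise-to-signal ratio exceeds $C\sigma_0^2\log^4(ed)$, the entropy agrees with an explicit function of the pairwise Wasserstein distances between the noised classes. The agreement holds up to a shift of $\frac12\log 6$ in variance-preserving time and a stretched-exponentially small error. For $K$ equiprobable classes extensively separated by their means, entropy production peaks at $\frac12\log(d/\log K)+O(1)$. With equal means and extensively separated covariances, it peaks at $\frac14\log(d/\log K)+O(1)$. Both statements concern times above the noise threshold and require the stated time to lie well above it. The Poincaré assumption cannot be replaced by a covariance bound, and the threshold cannot be lowered below order $\log d$.

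## 1. Introduction

Reverse diffusion commits to the class of a sample within a limited range of noise levels, an event known as speciation (Raya & Ambrogioni, 2023; Biroli et al., 2024). Handke et al. (2026) detect it through the entropy $H(Z|X_t)$ of the label given the noisy state. Their main result concerns a fixed number of equiprobable isotropic Gaussians at squared distances of order $d$. It shows that the entropy production $\partial_tH(Z|X_t)$ concentrates at $t=\frac12\log d+O(1)$. For other classes, they use a truncated large-time expansion of Achilli et al. (2026) to argue that production peaks at the pairwise speciation times.

The models that motivate this theory have non-Gaussian classes and very many of them, since every prompt is a label. These two features are hard to treat together. With many classes, unlikely confusions add up, so the tails of each class matter. If the tails are exponential, a single confusion can be far more likely than a Gaussian calculation predicts.

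We show that a Gaussian-type formula holds nevertheless, for classes that satisfy a Poincaré inequality and at noise levels above a polylogarithmic threshold. In this setting the paper makes three contributions:

1. We bound the entropy from both sides by one explicit pairwise expression, with no condition on the number, weights or separation of the classes (Theorem 1).
2. We deduce that little entropy is produced away from the pairwise speciation times (Corollary 3). For equiprobable classes separated by means or covariances, we bound the production pointwise and find the location and height of its peak (Corollary 4).
3. We give examples that limit how far the assumptions and constants can be improved (Section 5).

## 2. Related Work

**Information theory.** Haussler & Opper (1997) and Kolchinsky & Tracey (2017) bound the label information of a mixture above by pairwise Kullback–Leibler divergences and below by pairwise Bhattacharyya distances. For Gaussians with a common covariance these quantities are proportional, so that case of Theorem 1 is theirs. We use their upper bound. Their lower bound does not give our theorem, because for Poincaré classes the Bhattacharyya distance can be much smaller than our control parameter.

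**Physics perspective.** Achilli et al. (2026) predict the times $\frac12\log d$ and $\frac14\log d$ for pairs of classes separated by means and by covariances. Li & Chen (2024) and Li et al. (2025) bound critical windows in total variation. Liu et al. (2026) treat a fixed set of sub-Gaussian classes with separated means. Bozorgnia (2026) bounds clone agreement for compactly supported, separated clusters through their minimal separation and diameter. Closest to Corollary 4, Iguchi & Fearnhead (2026) prove posterior concentration at signal-to-noise ratio of order $\log(Kd)/d$, for mean-separated Gaussians with approximately low-rank covariances.

**Functional inequalities.** Our proof controls a posterior covariance along the stochastic localization of Eldan (2013), who did so for log-concave laws. Higher cumulants and Appell polynomials are central to the recent proofs of the KLS conjecture (Bizeul et al., 2026; Balasubramanian & Kasiviswanathan, 2026). We use the same objects, but start from a Poincaré inequality and have no log-concavity. Chandrasekaran et al. (2026) relate localization to polynomial approximation. The passage from covariance bounds to functional inequalities follows Chen & Eldan (2022) and Bauerschmidt et al. (2024), and Huang et al. (2025) obtain weak inequalities from bounds that hold only with high probability. Our transport step adapts Otto & Villani (2000).

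## 3. Preliminaries

### 3.1 Diffusion Models

The forward kernel is $\mathcal N(\alpha_tx_0,\sigma_t^2\mathrm I)$. We measure the data in units of the length $\sigma_0$ from assumption (P) below. Then $X_t$ carries the same information as

$$Y_s=X_0+\sqrt s\,N,\qquad N\sim\mathcal N(0,\mathrm I),\qquad s=\frac{\sigma_t^2}{\alpha_t^2\sigma_0^2}.$$

The variance-preserving (VP) process has $s=(e^{2t}-1)/\sigma_0^2$, and the VE-EDM process has $s=t^2/\sigma_0^2$.

Write $P_s=P*\mathcal N(0,s\mathrm I)$, with density $p_s$. For $X_0\sim P$, let $m(y)$ and $\kappa_j(y)$ be the mean and the $j$-th cumulant tensor of $X_0$ given $Y_s=y$. Differentiating the posterior gives

$$\kappa_{j+1}=s^j\nabla^jm,\qquad \nabla^2\log p_s=-\mathrm I/s+\kappa_2/s^2.\tag{1}$$

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for the operator norm.

### 3.2 Information Theory

Let $J(p)=\int|\nabla\log p|^2p$ and $\mathrm{FI}(Q\|P)=\int|\nabla\log(dQ/dP)|^2dQ$, and let $W_2$ be the quadratic Wasserstein distance. All laws below have moments of every order. We use four standard facts.

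**(F1)** Joint convexity of KL gives $\mathrm{KL}(P_h\|Q_h)\le W_2^2(P,Q)/(2h)$. Also, $W_2(P_h,Q_h)$ is nonincreasing in $h$.

**(F2)** For $s>0$, the differential entropy of $p_s$ has derivative $J(p_s)/2$, and $\partial_sJ(p_s)=-\int|\nabla^2\log p_s|^2p_s$ (see Villani, 2000).

**(F3)** $\frac{d}{dr}I(X_0;Y_{1/r})=\frac12\mathbb E|X_0-\mathbb E[X_0|Y_{1/r}]|^2$ (Guo et al., 2005).

**(F4)** Let $\pi$ have a smooth positive density. Let $\mathsf L_r$ be its Langevin semigroup, with Dirichlet form $\int|\nabla f|^2d\pi$. If $g$ is a bounded probability density with respect to $\pi$ and $Q^r=(\mathsf L_rg)\pi$, then

$$\mathrm{KL}(Q^0\|\pi)-\mathrm{KL}(Q^r\|\pi)=\int_0^r\mathrm{FI}(Q^z\|\pi)\,dz,\qquad W_2(Q^0,Q^r)\le\int_0^r\sqrt{\mathrm{FI}(Q^z\|\pi)}\,dz.$$

No curvature assumption is needed (Otto & Villani, 2000; Ambrosio et al., 2014, Sections 4 and 6).

## 4. Theoretical Analysis

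This section defines the pairwise entropy, recalls the Gaussian case, and proves the main theorem from a transport inequality. That inequality is proved in Appendices A and B, and the corollaries in Appendix C.

### 4.1 Problem Setup: Many Competing Classes

The label $Z\in\{1,\dots,K\}$, with $K\ge2$, has prior weights $w_k>0$. Given $Z=k$, the data have law $P_k$, mean $\mu_k$ and covariance $\Sigma_k$. We assume that each class has Poincaré constant at most $\sigma_0^2$. In our units this reads

$$\operatorname{Var}_{P_k}f\le\mathbb E_{P_k}|\nabla f|^2\quad\text{for all smooth }f\in L^2(P_k).\tag{P}$$

Examples are Gaussians, products of exponential laws, and their Lipschitz images. By the proofs of the KLS conjecture cited above, every log-concave class qualifies, with $\sigma_0^2$ a universal multiple of its largest variance.

Let $\mathcal H(s)=H(Z|Y_s)$. We define the *control parameter* and the *pairwise entropy* by

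$$\lambda_{kl}(s)=\frac{W_2^2(P_{k,s},P_{l,s})}{s+5},\qquad \widehat{\mathcal H}(s)=\sum_kw_k\log\Big(1+\sum_{l\ne k}\frac{w_l}{w_k}e^{-\lambda_{kl}(s)/8}\Big).\tag{2}$$

Both entropies are nondecreasing in $s$. Throughout,

$$s_d=C_0\log^4(ed),\qquad\eta(s)=\exp(-c_0s^{1/4}),$$

where $C_0,c_0>0$ are universal constants.

### 4.2 Gaussian Mixtures

For $P_k=\mathcal N(\mu_k,\mathrm I)$ we have $\lambda_{kl}=|\mu_k-\mu_l|^2/(s+5)$. With $s+1$ in place of $s+5$, this is the control parameter $\lambda$ of Handke et al. The KL divergence between two noised classes is then $\lambda/2$ and their Bhattacharyya distance is $\lambda/8$. The classical bounds therefore determine the entropy up to a factor $4$ in variance.

This reasoning fails under (P). Take a product of Laplace laws and translate it by $\sqrt d$ along one axis. The Bhattacharyya distance between the two laws is $O(\sqrt d)$ at every noise level, while $\lambda\asymp d/s$ is much larger for $1\le s\ll\sqrt d$. The weight $e^{-\lambda/8}$ cannot be justified one pair at a time.

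### 4.3 General Class Structure

**Theorem 1.** *Suppose that every class satisfies (P). For every dimension $d$, every number of classes $K$, every prior, and every $s\ge s_d$,*

$$\mathcal H(s)-\eta(s)\;\le\;\widehat{\mathcal H}(s)\;\le\;\mathcal H(6s).\tag{3}$$

In VP time, the right-hand side is at most $H(Z|X_{t+\frac12\log6})$. Up to the error $\eta$, the pairwise distances thus locate the entropy curve above $s_d$ to within $0.9$ units of time. This includes hierarchies of transitions and classes that differ only in high moments.

The main ingredient is Talagrand's transport inequality in averaged form. Exponential tails make the usual inequality false for $P_s$, with any constant. It holds on average over every finite decomposition of $P_s$, with nearly the Gaussian constant.

**Proposition 2.** *Let $P$ satisfy (P), let $s\ge s_d$, and let $Y\sim P_s$. Let $U$ be any finite-valued random variable on the same space, and let $Q_u$ be the law of $Y$ given $U=u$. Then*

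$$\mathbb E\,W_2^2(Q_U,P_s)\le2(s+5)\,I(U;Y)+\eta(s).$$

The error does not depend on how many values $U$ takes. This is why Theorem 1 is uniform in $K$.

*Proof of Theorem 1.* Convexity of log-sum-exp gives, at any noise level $s'$,

$$I(Z;Y_{s'})=-\sum_kw_k\,\mathbb E_{P_{k,s'}}\log\sum_lw_l\frac{p_{l,s'}}{p_{k,s'}}\le-\sum_kw_k\log\sum_lw_le^{-\mathrm{KL}(P_{k,s'}\|P_{l,s'})}.$$

Take $s'=s+4(s+5)\le6s$. By (F1), each divergence is at most $\lambda_{kl}(s)/8$. Subtracting from $H(Z)$ proves the right inequality in (3).

For the left inequality, draw a second label $Z'$ from the posterior given $Y_s$, conditionally independently of $Z$. The pair $(Z,Z')$ is exchangeable, and the law $Q_{kl}$ of $Y_s$ given $(Z,Z')=(k,l)$ equals $Q_{lk}$. Use the triangle inequality, then apply Proposition 2 conditionally on $Z$ with $U=Z'$:

$$\mathbb E\,W_2^2(P_{Z,s},P_{Z',s})\le4\,\mathbb E\,W_2^2(Q_{ZZ'},P_{Z,s})\le8(s+5)I(Z';Y_s|Z)+4\eta(s).$$

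Since $I(Z';Y_s|Z)=H(Z'|Z)-\mathcal H(s)$, it follows that

$$\mathcal H(s)\le H(Z'|Z)-\tfrac18\mathbb E\lambda_{ZZ'}+\eta(s).$$

For each $k$, the Gibbs variational inequality gives

$$H(Z'|Z=k)+\mathbb E\big[\log w_{Z'}-\tfrac18\lambda_{kZ'}\,\big|\,Z=k\big]\le\log\sum_lw_le^{-\lambda_{kl}/8}.$$

Average over $k$ and use $\mathbb E\log w_{Z'}=\mathbb E\log w_Z$. This yields $H(Z'|Z)-\frac18\mathbb E\lambda_{ZZ'}\le\widehat{\mathcal H}(s)$. ∎

Define the *pairwise speciation level* $s_{kl}=\inf\{s>0:\lambda_{kl}(s)\le1\}$.

**Corollary 3.** *Assume (P). Let $0<\delta<1$ and $6\max(s_d,10/\delta)\le a\le b$. If no $s_{kl}$ lies in $[\delta a/12,\ 16\,b\log(K/\delta)]$, then*

$$\mathcal H(b)-\mathcal H(a)\le2\delta+\eta(b).$$

For fixed $K$, appreciable entropy is therefore produced above the threshold only within $O(1)$ VP time of a pairwise speciation time. With many classes, production can occur earlier, by up to $\frac12\log\log K+O(1)$. The next result shows that this advance is attained.

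### 4.4 Speciation Time and VP/VE-EDM Scaling

**Corollary 4.** *Let the classes be equiprobable and satisfy (P). Fix $\beta_1,\beta_2>0$ and assume one of the following:*

- *Case $\nu=1$: $\ \beta_1d\le|\mu_k-\mu_l|^2\le\beta_2d$ for all $k\ne l$.*
- *Case $\nu=2$: $\ \mu_k=\mu_l$ and $|\Sigma_k-\Sigma_l|^2\ge\beta_1d$ for all $k\neq l$.*

*Put $\Theta=d/s^\nu$. There are $c,C>0$, depending only on $\beta_1,\beta_2$, such that for $s\ge s_d$,*

$$\big(\log K-\mathcal H(s)\big)+s\mathcal H'(s)\le C\Theta,\tag{4}$$

$$\mathcal H(s)+s\mathcal H'(s)\le Ce^{-c\Theta}+\eta(s)\qquad\text{if }\Theta\ge C\log K.\tag{5}$$

*Let $s_*=(d/\log K)^{1/\nu}$. If $s_*/s_d\to\infty$, then the maximum of $s\mathcal H'(s)$ over $s\ge s_d$ is of order $\log K$, and every maximizer is of order $s_*$.*

For VP we have $\partial_tH(Z|X_t)=2s\mathcal H'(s)/(1-e^{-2t})$. With $\sigma_0$ fixed, the production above the threshold thus concentrates in an $O(1)$ window around

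$$t_*=\frac1{2\nu}\log\frac d{\log K}.$$

Gaussian classes with fixed $K$ give back the conclusion of Handke et al.: production vanishes at $t=\frac u2\log d$ for each positive $u\ne1$. For $\nu=1$, that conclusion persists whenever $\log\log K=o(\log d)$. If instead $\log K=d^\theta$ with $0<\theta<1$, the peak moves to $u=1-\theta$. The corollary covers all $\log K=o(d/\log^{4\nu}d)$.

For VE-EDM we have $t\,\partial_tH(Z|X_t)=2s\mathcal H'(s)$. The window is then bounded in $\log t$, and lies at $t\asymp\sigma_0(d/\log K)^{1/(2\nu)}$.

## 5. Examples

**A noise threshold is needed.** Let $\xi$ have independent coordinates with density $e^{-2|x|}$, so that (P) holds (Bakry et al., 2014, Section 4.4). Take $K=d$ equiprobable classes $\xi+a\mathbf e_k$, with $a=\frac14\log d$. Each class has KL divergence at most $2a$ from the law of $\xi$, so $\mathcal H(s)\ge\frac12\log d$ for all $s$. However, $\lambda_{kl}=2a^2/(s+5)$, which gives $\widehat{\mathcal H}(s)\le1/d$ whenever $s+5\le\frac1{128}\log d$.

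**Bounded covariance is not enough.** Split an even number of coordinates into halves $S_1,S_2$. Let two equiprobable classes each put mass $\frac12$ at the origin, with the rest of class $k$ uniform on $\{\pm\sqrt d\,\mathbf e_i:i\in S_k\}$. Then $\Sigma_k\preceq\mathrm I$ and $\mathcal H(s)\ge\frac12\log2$. The $1$-Lipschitz function $\max_{i\in S_1}|y_i|$ shows that $W_2(P_{1,s},P_{2,s})\ge\frac12\sqrt d-\sqrt{2s\log d}$. Hence $\widehat{\mathcal H}(\sqrt d)\to0$.

**The exponent $1/8$ is optimal.** Take two equiprobable point masses at distance $\sqrt{\lambda(s+5)}$, and let $s\to\infty$ with $\lambda$ fixed. The entropy is at least the Bayes error, which tends to $\Phi(-\sqrt\lambda/2)$, where $\Phi$ is the normal distribution function. For large $\lambda$ this is $e^{-\lambda/8-o(\lambda)}$. The left inequality in (3) therefore fails for any larger exponent.

**The factor $6$ cannot be replaced by any $\gamma<4$.** Give the same two points weights $w$ and $1-w$. Then $H(Z)-\widehat{\mathcal H}(s)\le w(\lambda/8+1)$. Lower semicontinuity of KL gives $\liminf_{w\to0}I(Z;Y_{\gamma s})/w\ge\lambda/(2\gamma)$. Taking $\lambda$ large forces $\gamma\ge4$.

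## 6. Limitations and Future Work

The best noise threshold lies between orders $\log d$ and $\log^4d$, and the best factor in (3) lies between $4$ and $6$. We do not determine either. For general class structure we control accumulated production, and our pointwise statements cover the two cases of Corollary 4.

Theorem 1 applies to the partitioned entropy of Handke et al. when each side of the partition satisfies (P), as in a comparison of two single classes. It does not cover general unions of classes. All results concern exact posteriors, so learned scores and guidance remain to be treated.

## 7. Conclusion

For Poincaré classes above a polylogarithmic noise level, pairwise transport distances determine the class-conditional entropy up to a bounded time shift and a small error, however many classes compete. The number of classes also moves the transition: in the mean- and covariance-separated cases, $d$ is replaced by $d/\log K$ in the speciation time.

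## Appendix A. The Posterior Covariance of a Single Class

In Appendices A and B, $X\sim P$ satisfies (P) and is centered, which costs no generality. The constants $c,C$ are universal. Assumption (P) gives $\operatorname{Cov}X\preceq\mathrm I$ and exponential concentration of Lipschitz functions (Bakry et al., 2014, Section 4.4). In particular, $(\mathbb E|X|^p)^{1/p}\le Cp\sqrt d$ for $p\ge1$.

A quantity is *negligible* if it is at most $e^{-cs^{1/4}}$ for $s\ge s_d$, once $C_0$ is large enough. This property survives taking fixed positive powers and multiplying by fixed polynomials in $d$ and $s$. We fix $c_0$ and $C_0$ after finitely many such operations.

We will show that $\|\operatorname{Cov}(X|Y_s)\|\le2$ outside an event of negligible probability. Along stochastic localization, each cumulant is driven by the next one. We bound one cumulant of high order directly, and use it to close the hierarchy.

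### A.1 Hermite Expansion of the Denoiser

Jensen's inequality gives $p_s(y)\ge(2\pi s)^{-d/2}e^{-(|y|^2+d)/(2s)}$, and hence

$$\mathbb E\big[e^{|X-y|^2/(2s)}\,\big|\,Y_s=y\big]\le e^{(|y|^2+d)/(2s)}.$$

So the posterior moments grow polynomially in $y$. By (1), the same holds for all derivatives of $m$.

For such a function $g$, write $\bar g(x)=\mathbb Eg(x+\sqrt sN)$. Parseval's identity for Hermite polynomials in $N$, averaged over $X$, reads

$$\mathbb E\langle g_1(Y_s),g_2(Y_s)\rangle=\sum_{j\ge0}\omega_j\,\mathbb E\langle\nabla^j\bar g_1(X),\nabla^j\bar g_2(X)\rangle,\qquad\omega_j=\frac{s^j}{j!}.\tag{6}$$

Put $f=\bar m$, $\ b_j=(\mathbb E|\nabla^jf(X)|^2)^{1/2}$ and $h_j=\omega_jb_j^2$.

**Lemma A.1.** *If $n\ge1$ and $n(n+1)\le s$, then $\sum_{j\ge n}h_j\le4d\,n!/s^n$.*

*Proof.* Choose a vector polynomial $q$ of degree less than $n$ such that $\mathbb E\nabla^j(f-q)(X)=0$ for all $j<n$. These equations form a triangular system in its coefficients. Repeated use of (P) gives

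$$\mathbb E|\nabla^j(f-q)(X)|^2\le b_n^2\qquad(j\le n).$$

Gaussian smoothing is invertible on polynomials, so $f-q=\bar g$, where $g$ is $m$ minus a polynomial. By the definition of $m$,

$$\mathbb E\langle m(Y_s),g(Y_s)\rangle=\mathbb E\langle X,(f-q)(X)\rangle\le\sqrt d\,b_n.$$

Expand the left side by (6). The terms with $j\ge n$ equal $h_j$. For $j<n$, the tensor $\nabla^j(f-q)(X)$ is centered, so we may center $\nabla^jf(X)$ as well. By (P), that term has absolute value at most $\omega_jb_{j+1}b_n$. Therefore

$$\sum_{j\ge n}h_j\le b_nS_n,\qquad S_n:=\sqrt d+\sum_{j=1}^n\omega_{j-1}b_j.$$

In particular $\omega_nb_n\le S_n$, so $S_n\le S_{n-1}+\frac nsS_n$. The same holds at every smaller index, which gives

$$S_n\le\sqrt d\,\prod_{j=1}^n(1-j/s)^{-1}\le2\sqrt d.$$

Finally, $b_nS_n\le S_n^2/\omega_n\le 4d/\omega_n$. ∎

Taking $n=1$ gives $b_1\le2\sqrt d/s$. Hence, for $s\ge2$,

$$\mathbb E|m(Y_s)|^2=\mathbb E\langle X,f(X)\rangle\le\sqrt d\,b_1\le2d/s.\tag{7}$$

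**Lemma A.2.** *There is a universal $C_1$ such that, for integers $n\ge\log(ed)$ and $s\ge C_1n^4$,*

$$\mathbb E|\kappa_{n+1}(Y_s)|^2\le9d\,(n!)^2.$$

*Proof.* Write $(j)_n=j(j-1)\cdots(j-n+1)$. By (1), and (6) applied to $\nabla^nm$, every $n$ satisfies

$$\mathbb E|\kappa_{n+1}|^2=s^n\sum_{j\ge n}(j)_nh_j.\tag{8}$$

Let $M=C_2n^2$, with an integer $C_2\ge4$ chosen below. Take $C_1\ge2C_2^2$, so that $s\ge2M^2$.

For $n\le j<M$, Lemma A.1 bounds the $j$-th term of (8) by $4d\,(j)_n\,j!\,s^{n-j}$. The first of these bounds is $4d(n!)^2$, and successive ratios are at most $M^2/s\le\frac12$. These terms sum to at most $8d(n!)^2$.

For $j\ge M$ we have $(j)_n^2\le4^n(j)_{2n}$. By Cauchy–Schwarz, Lemma A.1, and (8) at order $2n$, these terms sum to at most

$$2^n\big(4d\,M!/s^M\big)^{1/2}\big(\mathbb E|\kappa_{2n+1}|^2\big)^{1/2}.\tag{9}$$

The coefficients in the moment–cumulant formula of order $r$ have absolute sum at most $r^r$. Hence $|\kappa_r|\le r^r\,\mathbb E[|X|^r\,|\,Y_s]$, and $\mathbb E|\kappa_r|^2\le(Cr^2\sqrt d)^{2r}$. Also $M!/s^M\le8^{-M}$ and $d\le e^n$. So (9) is at most $e^{Cn^2-M}$, which is at most $1$ for large $C_2$. ∎

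### A.2 Flattening Norms

For a tensor of order $j\ge2$, let $\|\cdot\|$ be the largest operator norm among its *flattenings*. These are the matrices obtained by splitting the indices into two nonempty groups. This norm is at most $|\cdot|$.

Given a nonempty proper subset $S\subset\{1,\dots,j\}$, define the contraction

$$(R\bullet_SR')_{i_1\dots i_j}=\sum_aR_{i_S,a}\,R'_{i_{S^c},a}.$$

It satisfies

$$\|R\bullet_SR'\|\le\|R\|\,\|R'\|.\tag{10}$$

To see this, fix a flattening. After transposing if necessary, $S$ contains a row index and $S^c$ contains a column index. Treat $a$ as a column index of $R$ and as a row index of $R'$. The flattening is then a product $(R\otimes\mathrm I)(\mathrm I\otimes R')$, in which $R$ and $R'$ appear as flattenings.

**Lemma A.3.** *The cumulant tensors of $P$ satisfy $\|\kappa_j(P)\|\le(j-1)!$ for $j\ge2$.*

*Proof.* Let $\phi(\xi)=\mathbb Ee^{\langle\xi,X\rangle}$ for $\xi$ near $0$. Define the symmetric Appell tensors $\Psi_a$ by

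$$e^{\langle\xi,x\rangle}/\phi(\xi)=\sum_{a\ge0}\langle\Psi_a(x),\xi^{\otimes a}\rangle.$$

The $i$-th derivative in $x$ of the left side has mean $\xi^{\otimes i}$ under $P$. So, for a symmetric tensor $R$ of order $a$, the polynomial $q=\langle\Psi_a,R\rangle$ has $\mathbb E\nabla^iq=0$ for $i<a$ and $\nabla^aq=R$. By (P), $\mathbb Eq^2\le|R|^2$. Hence the $d^a\times d^b$ matrix $G_{ab}=\mathbb E[\Psi_a\otimes\Psi_b]$ has operator norm at most $1$. Moreover,

$$\frac{\phi(\xi+\zeta)}{\phi(\xi)\phi(\zeta)}=1+\sum_{a,b\ge1}\langle G_{ab},\xi^{\otimes a}\otimes\zeta^{\otimes b}\rangle.$$

Take logarithms and compare the terms of bidegree $(a,b)$. The left side gives $\kappa_{a+b}(P)/(a!\,b!)$. The right side gives the sum of $\frac{(-1)^{r-1}}rG_{a_1b_1}\otimes\cdots\otimes G_{a_rb_r}$ over compositions of $a$ and $b$ into $r$ positive parts, symmetrized within rows and within columns. Symmetrization is a contraction, so the operator norm is at most

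$$\sum_{r\ge1}\frac1r\binom{a-1}{r-1}\binom{b-1}{r-1}=\frac{(a+b-1)!}{a!\,b!},$$

by Vandermonde's identity. ∎

### A.3 Closing the Hierarchy

We use a standard matrix martingale bound (cf. Bacry et al., 2018). Let $\mathcal M=\sum_i\int B_i\,dW^i$ take values in $D_1\times D_2$ matrices, and suppose that almost surely

$$\int\max\Big(\Big\|\sum_iB_iB_i^\top\Big\|,\Big\|\sum_iB_i^\top B_i\Big\|\Big)dr\le V.$$

Then

$$\mathbb P(\sup\|\mathcal M\|\ge x)\le(D_1+D_2)\,e^{-x^2/(2V)}.\tag{11}$$

Indeed, pass to symmetric dilations. The second derivative of $\operatorname{tr}e^R$ in a direction $B$ is at most $\operatorname{tr}(e^RB^2)$. Hence $\operatorname{tr}(e^{z\mathcal M})\exp(-\frac{z^2}2\int\|\sum_iB_i^2\|)$ is a supermartingale. The maximal inequality with $z=x/V$ gives (11).

**Lemma A.4.** *Let $A_s=\operatorname{Cov}(X|Y_s)$. Both $\mathbb P(\|A_s\|>2)$ and $\mathbb E[\|A_s\|^2\mathbf 1_{\|A_s\|>2}]$ are negligible.*

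*Proof.* Observe $\theta_r=rX+B_r$ for $0\le r\le T:=1/s$, where $B$ is an independent Brownian motion. The conditional law of $X$ at time $r$ is the posterior at noise level $1/r$. Let $\psi_r$ be its cumulant generating function and $\kappa_j(r)$ its cumulants.

With $W$ the innovation Brownian motion, the filtering equation is $d\,\mathbb E_rg=\langle\operatorname{Cov}_r(g,X),dW\rangle$. Itô's formula gives, for small $\xi$,

$$d\psi_r(\xi)=\langle\nabla\psi_r(\xi)-\nabla\psi_r(0),dW\rangle-\tfrac12|\nabla\psi_r(\xi)-\nabla\psi_r(0)|^2dr.$$

Comparing Taylor coefficients yields, for $j\ge2$,

$$d\kappa_j=\kappa_{j+1}\cdot dW-\frac12\sum_{\emptyset\ne S\subsetneq\{1,\dots,j\}}\kappa_{|S|+1}\bullet_S\kappa_{j-|S|+1}\,dr.\tag{12}$$

We may assume $C_1\ge512$. Set $n=\lfloor(s/C_1)^{1/4}\rfloor\ge\log(ed)$ and $L_j=2^{j-1}(j-1)!$. Let $\tau$ be the first time $r\le T$ at which either

- $\|\kappa_j(r)\|\ge L_j$ for some $2\le j\le n$, or
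- $\int_0^r|\kappa_{n+1}|^2\ge TL_{n+1}^2$.

Put $\tau=T$ if neither occurs. Lemma A.2 applies at every noise level $1/r\ge s$. By Markov's inequality, the second alternative occurs with probability at most $9d\,4^{-n}\le9(e/4)^n$.

Fix $2\le j\le n$. We bound the three contributions to $\kappa_j(\tau)$.

*Initial value.* By Lemma A.3, $\|\kappa_j(0)\|\le L_j/2$.

*Drift.* By (10), the integrated drift has norm at most

$$\frac T2\sum_{a=1}^{j-1}\binom jaL_{a+1}L_{j-a+1}=Tj(j-1)L_j\le L_j/8.$$

*Martingale.* For each flattening, both matrix variances in (11) are at most $\|\kappa_{j+1}\|^2$. They correspond to placing the extra index among the columns or among the rows. So (11) applies to the stopped martingale with $V=TL_{j+1}^2=4j^2TL_j^2$. Take $x=L_j/4$. By symmetry there are at most $j-1$ distinct flattenings. The probability that any of these martingales reaches its bound, for any $j\le n$, is therefore at most

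$$2n^2d^n\,e^{-s/(128n^2)}\le2n^2e^{-3n^2}.$$

Outside these events, $\|\kappa_j(\tau)\|\le\frac78L_j$ for all $2\le j\le n$. Continuity forces $\tau=T$, and then $\|A_s\|\le L_2=2$. This proves the first claim. The second follows from $\|A_s\|\le\mathbb E[|X|^2\,|\,Y_s]$ and Cauchy–Schwarz. ∎

## Appendix B. Averaged Functional Inequalities

### B.1 A Logarithmic Sobolev Inequality

**Lemma B.1.** *In the setting of Proposition 2, let $\mathcal J=\mathbb E\,\mathrm{FI}(Q_U\|P_s)$. Then*

$$I(U;Y)\le\frac{s+5}2\,\mathcal J+\varepsilon,$$

*where $\varepsilon>0$ is negligible and does not depend on $U$.*

*Proof.* Assume $\mathcal J<\infty$. For $r>s$, let $Y_r=Y+\sqrt{r-s}\,N'$ with fresh Gaussian noise, and let $q_{u,r}$ be its density given $U=u$. Put $\Delta=\nabla\log(q_{U,r}/p_r)(Y_r)$ and

$$\mathcal J(r)=\mathbb E|\Delta|^2=\mathbb EJ(q_{U,r})-J(p_r).$$

The information $I(U;Y_r)$ tends to $0$ as $r\to\infty$. It tends to $I(U;Y)$ as $r\downarrow s$, by lower semicontinuity and data processing. So (F2) gives $2I(U;Y)=\int_s^\infty\mathcal J(r)\,dr$.

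Let $G$ and $G_U$ be the Hessians of $\log p_r$ and $\log q_{U,r}$ at $Y_r$. Differentiating the mixture gives $G=\mathbb E[G_U+\Delta\Delta^\top|Y_r]$. By (F2),

$$\mathcal J'(r)=\mathbb E|G|^2-\mathbb E|G_U|^2\le2\,\mathbb E\langle G,G-G_U\rangle=2\,\mathbb E\langle\Delta,G\Delta\rangle.$$

Inserting (1), we obtain

$$\mathcal J'(r)\le\Big(-\frac2r+\frac4{r^2}\Big)\mathcal J(r)+\frac2{r^2}\,\mathbb E\big[\|A_r\|\mathbf 1_{\|A_r\|>2}|\Delta|^2\big].$$

The averaging over $U$ is used here. The variable $Y_r$ has law $P_r$, so Lemma A.4 applies to $A_r$ whatever $U$ is. By Tweedie's formula,

$$\Delta=\frac{\mathbb E[N'|Y_r]-\mathbb E[N'|Y_r,U]}{\sqrt{r-s}},\qquad\text{so}\qquad(\mathbb E|\Delta|^4)^{1/2}\le\frac{Cd}{r-s}.$$

Cauchy–Schwarz now gives

$$\big(r^2e^{4/r}\mathcal J(r)\big)'\le\frac{Cd\,e^{-cr^{1/4}}}{r-s}.$$

Define $\rho>0$ by $\rho^2=\int_s^\infty Cd\,e^{-cr^{1/4}}dr$. It is negligible. For $r\ge s+\rho$,

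$$r^2\mathcal J(r)\le e^{4/s}(s+\rho)^2\mathcal J(s+\rho)+\rho.$$

For $s<r\le s+\rho$, we use that convolution decreases Fisher information and that $\mathbb E|G|^2\le Cd^2$. Since $\mathcal J=\mathbb EJ(Q_U)-J(p_s)$, this gives

$$\mathcal J(r)\le\mathcal J+J(p_s)-J(p_r)\le\mathcal J+Cd^2\rho.$$

Integrating over the two ranges,

$$2I(U;Y)\le\big(\rho+e^{4/s}(s+\rho)\big)(\mathcal J+Cd^2\rho)+\rho/s.$$

The first factor is at most $s+5$ when $C_0$ is large. ∎

### B.2 Proof of Proposition 2

Put $v=s+5$. The density of $Q_u$ with respect to $P_s$ is at most $1/\mathbb P(U=u)$, so (F4) applies with $\pi=P_s$. Let $Q_u^r$ be the resulting flow. By linearity, the mixture $\sum_u\mathbb P(U=u)Q_u^r$ equals $P_s$ for all $r$. Lemma B.1 therefore applies at every time.

Let $\mathcal I(r)=\mathbb E\,\mathrm{KL}(Q_U^r\|P_s)$ and $\mathcal F(r)=\mathbb E\,\mathrm{FI}(Q_U^r\|P_s)$. For almost every $r$,

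$$\mathcal I'=-\mathcal F,\qquad\mathcal I-\varepsilon\le\tfrac v2\mathcal F.$$

Hence the first time $r_*$ at which $\mathcal I\le2\varepsilon$ is finite. Before that time, $\sqrt{\mathcal F}\le-\frac d{dr}\sqrt{2v(\mathcal I-\varepsilon)}$. By (F4) and Minkowski's inequality,

$$\big(\mathbb E\,W_2^2(Q_U,Q_U^{r_*})\big)^{1/2}\le\int_0^{r_*}\sqrt{\mathcal F}\le\sqrt{2v\,I(U;Y)}.$$

Conditionally on $U$, couple $Y'\sim Q_U^{r_*}$ and $Y''\sim P_s$ maximally. Pinsker's inequality gives $\mathbb P(Y'\ne Y'')\le\sqrt\varepsilon$. Unconditionally both variables have law $P_s$, so Cauchy–Schwarz gives $\mathbb E|Y'-Y''|^2\le Cds\,\varepsilon^{1/4}$.

Thus $\mathcal W=(\mathbb E\,W_2^2(Q_U,P_s))^{1/2}$ satisfies $\mathcal W\le\sqrt{2vI(U;Y)}+\varepsilon'$, with $\varepsilon'$ negligible. It follows that

$$\mathcal W^2\le2vI(U;Y)+2\varepsilon'\mathcal W.$$

Any coupling shows that $\mathcal W\le C\sqrt{ds}$, so the last term is negligible. ∎

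## Appendix C. Entropy Production

### C.1 Proof of Corollary 3

By (F1), $(s+5)\lambda_{kl}(s)$ is nonincreasing. Call $l$ *near* $k$ if $s_{kl}<\delta a/12$, which includes $l=k$. For near pairs,

$$\lambda_{kl}(a/6)\le\frac{\delta a/12+5}{a/6}\le\delta.$$

Every other pair has $s_{kl}>16\,b\log(K/\delta)$, so $\lambda_{kl}(b)\ge8\log(K/\delta)$.

Let $\pi_k\ge w_k$ be the total weight of the classes near $k$. Then

$$\log\frac{\sum_lw_le^{-\lambda_{kl}(b)/8}}{\sum_lw_le^{-\lambda_{kl}(a/6)/8}}\le\log\frac{\pi_k+\delta/K}{e^{-\delta/8}\pi_k}\le\frac\delta8+\frac\delta{Kw_k}.$$

Averaging with weights $w_k$ gives $\widehat{\mathcal H}(b)-\widehat{\mathcal H}(a/6)\le2\delta$. By Theorem 1, $\mathcal H(b)\le\widehat{\mathcal H}(b)+\eta(b)$ and $\mathcal H(a)\ge\widehat{\mathcal H}(a/6)$. ∎

### C.2 Proof of Corollary 4

**Before speciation.** If $\nu=1$, then $W_2(P_{k,s},P_{l,s})\ge|\mu_k-\mu_l|$.

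If $\nu=2$, subtract the common mean and let $(V,V')$ be an optimal coupling of the two noised classes. Then

$$\Sigma_k-\Sigma_l=\mathbb E(V-V')V^\top+\mathbb EV'(V-V')^\top.$$

Both covariances are at most $(s+1)\mathrm I$. Applying Cauchy–Schwarz to each row of the first term and each column of the second gives $|\Sigma_k-\Sigma_l|\le2\sqrt{s+1}\,W_2(P_{k,s},P_{l,s})$.

In both cases $\lambda_{kl}\ge\beta_1\Theta/8$. Theorem 1 yields

$$\mathcal H(s)\le Ke^{-\beta_1\Theta/64}+\eta(s).\tag{13}$$

**After speciation.** By (F3) and (7),

$$\mathrm{KL}\big(P_{k,s}\|\mathcal N(\mu_1,s\mathrm I)\big)=\frac{\mathbb E_{P_k}|X_0-\mu_1|^2}{2s}-I(X_0;Y_s|Z=k)\le\frac{|\mu_k-\mu_1|^2}{2s}+\frac d{2s^2}.$$

Mutual information is at most the average divergence from any fixed law. Hence

$$\log K-\mathcal H(s)\le C\Theta.\tag{14}$$

**Pointwise production.** Let

$$D(r)=\mathbb E\operatorname{tr}\operatorname{Cov}(X_0|Y_{1/r})-\mathbb E\operatorname{tr}\operatorname{Cov}(X_0|Y_{1/r},Z)\ge0.$$

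Since $I(Z;Y_s)=I(X_0;Y_s)-I(X_0;Y_s|Z)$, fact (F3) gives $\frac d{dr}I(Z;Y_{1/r})=D(r)/2$.

The first term of $D$ is nonincreasing in $r$. By (12), the subtracted term has derivative $-\mathbb E\operatorname{tr}[\operatorname{Cov}(X_0|Y_{1/r},Z)^2]$. By Lemma A.4, this derivative is at least $-5d$ for $r\le1/s_d$. So $D(r-x)\ge D(r)-5dx$.

Put $r=1/s$ and $\Gamma=\mathcal H(2s)-\mathcal H(s)$. For $0<x\le r/2$, integration gives $2\Gamma\ge xD(r)-\frac52dx^2$. Choose $x=\min(r/2,\sqrt{\Gamma/d})$, or let $x\to0$ if $\Gamma=0$. Then

$$s\mathcal H'(s)=\tfrac12rD(r)\le2\Gamma+\frac{3\sqrt{d\,\Gamma}}s\le2\Gamma+3\sqrt{\Theta\Gamma}.\tag{15}$$

Using $\Gamma\le\log K-\mathcal H(s)$ and (14) in (15) proves (4). Using $\Gamma\le\mathcal H(2s)$ and (13) proves (5).

**At speciation.** Suppose that $s_*/s_d\to\infty$. Then $d\to\infty$ and $\eta(s_d)\to0$. By (4) and (5), the entropy rises from at most $\frac14\log K$ to at least $\frac34\log K$ on an interval $[c's_*,C's_*]$, with $c',C'$ fixed. This interval has bounded length in $\log s$, so $s\mathcal H'(s)\ge c''\log K$ somewhere in it.

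The same two bounds give $s\mathcal H'(s)\le C''\log K$ for all $s\ge s_d$. They also give $s\mathcal H'(s)<c''\log K$ when $s/s_*$ is below a small enough constant or above a large enough one. This proves the claims about the height and location of the maximum. ∎
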